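\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf On the price of repairing the \`a la Tukey confidence interval for the regression slope}\\
(Running title: Repairing the \`a la Tukey interval)
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The \`a la Tukey confidence interval for the slope of a straight line is bounded by two Walsh averages of the pairwise slopes, chosen from the table of the signed rank statistic. T\'oth and Somor\v{c}\'ik showed that it loses its nominal level. We ask whether some other table gives an interval that keeps its level under all continuous error distributions and is shorter than Theil's interval under at least one of them. For evenly spaced predictors we find the asymptotically smallest valid critical value: it is that of Kendall's tau multiplied by $\sqrt{12/7}$. For arbitrary designs no smaller factor is valid, and the factor $3/2$ always is. In large samples, however, the repair never pays. With probability tending to one, every valid choice of indices gives an interval more than $9\%$ longer than Theil's in the equidistant design, whatever the continuous error distribution. For general convergent designs and square integrable error densities, the excess is more than $6\%$.
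\end{abstract}

\section{Introduction}

The confidence interval (CI) of \citet{theil1950} and \citet{sen1968} for the slope of a straight line is bounded by two of the slopes determined by pairs of data points. Its level is the same under all continuous error distributions. It treats the pairwise slopes much as the sign test treats a sample, and in the one-sample problem the sign test can often be improved upon by passing to Walsh averages and the Wilcoxon signed rank test. The R package mblm \citep{komsta2013} takes this step with the pairwise slopes, although they are dependent.

\citet{toth2015} named the result the \emph{\`a la Tukey CI}. They noted that, at best, it might keep its level and be shorter than Theil's CI. They then showed that the level is lost: rigorously for four data points, with a computer-assisted proof for five equidistant points and uniform errors, and by simulation for up to $200$ points.

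Their findings concern one choice of the two Walsh averages, the one dictated by Wilcoxon's table. We ask a question that does not seem to have been considered. \emph{Is only the table at fault? Can other indices give an interval that is valid for all error distributions and shorter than Theil's CI for at least one?} We show that valid indices exist, and for evenly spaced predictors we find the asymptotically best ones. We also show that in large samples all valid indices lose to Theil's CI.

The main difficulty is that the variance of the underlying statistic depends on the error distribution, so its supremum has to be found. The closest problem known to us arises in randomized blocks, where signed rank statistics are computed from overlapping differences \citep{doksum1967,hollander1967}. Their covariance is governed by a probability involving seven iid variables, which \citet{lehmann1964} bounded by $7/24$; further bounds are due to \citet{mannpirie1982} and \citet{spurrier1991}. Our variance also involves seven errors, but the differences are divided by spacings of the design, and those results do not determine its supremum. Two general devices that we use, averaging over the permutations of a fixed small sample and spreading a distribution over many scales, appear in the work of \citet{bellecfritz2024} on other extremal problems for iid variables; see also \citet{zaytsevbellec2026}. The limit theorems follow the classical methods of \citet{hoeffding1948}, \citet{lehmann1963} and \citet{sen1968}.

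Section~\ref{s_model} fixes the model and Section~\ref{s_intervals} describes the intervals. Section~\ref{s_level} expresses their level through a single variance. This variance is bounded for arbitrary designs in Section~\ref{s_general}, and its supremum for evenly spaced designs is found in Section~\ref{s_even}. Section~\ref{s_length} compares the lengths and answers our question (Theorem~\ref{t_main}), and Section~\ref{s_example} gives some numbers. All proofs are in the Appendix.

%___________________
\section{The model}\label{s_model}

We observe
\[
Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\quad i=1,2,\ldots,n.
\]
The design $x_1<x_2<\cdots<x_n$ is non-random and may change with $n$. The errors are iid with a continuous distribution function $F$; neither symmetry nor moments are assumed. We fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Unless stated otherwise, limits are taken as $n\to\infty$.

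A change of location and scale of the $x_i$'s affects neither the levels of our intervals nor the ratios of their lengths. Some of the results need the following assumption.

\begin{condition}\label{c_design}
After a change of location and scale, which may depend on $n$, the empirical distribution of the $x_i$'s converges weakly to a non-degenerate distribution $\mu$, and $n^{-1}\sum_i|x_i|\to\int|x|\,d\mu(x)<\infty$.
\end{condition}
\noindent Whenever this condition is used, we suppose that the change has been made.

%___________________
\section{Theil's and Walsh-type confidence intervals for slope}\label{s_intervals}

Let $s_1\le\cdots\le s_N$ be the $N=\binom n2$ ordered slopes $S_{ij}=(Y_i-Y_j)/(x_i-x_j)$. Theil's CI is $(s_l,s_u)$, where $l+u=N+1$ and the indices come from the null distribution of Kendall's tau. That distribution is asymptotically normal with variance $4/(9n)$ (see e.g.\ \citealt{hollanderwolfe1999}), and so
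\begin{equation}\label{e_theil}
\frac{u-l}{N}\sim\frac{2z}{3\sqrt n}.
\end{equation}

Let $w_1\le\cdots\le w_M$ be the $M=N(N+1)/2$ ordered Walsh averages $(s_i+s_j)/2$, $i\le j$. A \emph{Walsh-type CI} is an interval $(w_L,w_U)$ whose indices $1\le L<U\le M$ may depend on $n$, $\alpha$ and the design, but not on the responses. They need not be symmetric. We call the interval \emph{valid} if
\begin{equation}\label{e_valid}
\liminf_{n\to\infty}\ \inf_F\ P\bigl(\beta_1\in(w_L,w_U)\bigr)\ge1-\alpha,
\end{equation}
the infimum being over all continuous $F$. This asks less than what Theil's CI delivers, since the latter keeps its level in finite samples.

In view of (\ref{e_theil}), a natural family of indices is
\begin{equation}\label{e_factor}
L=\left\lfloor\frac M2\left(1-c\cdot\frac{2z}{3\sqrt n}\right)\right\rfloor,\qquad U=M+1-L.
\end{equation}
We call the resulting interval the \emph{Walsh-type CI with factor $c$}. Its share of the Walsh averages is asymptotically $c$ times the share of the slopes lying in Theil's CI. The signed rank statistic of $N$ independent observations has variance asymptotic to $N^3/12$, so the \`a la Tukey CI corresponds to a vanishing factor $c\sim\sqrt{6/n}$.

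%___________________
\section{The true confidence level in large samples}\label{s_level}

With probability one, no Walsh average equals $\beta_1$. The interval $(w_L,w_U)$ therefore covers $\beta_1$ exactly when at least $L$ and at most $U-1$ Walsh averages lie below $\beta_1$. This event is
\begin{equation}\label{e_cover}
-b_n\le Z_n\le a_n,\qquad\text{where}\quad Z_n=\frac{3\sqrt n}{2M}\sum_{m=1}^M\sgn(w_m-\beta_1)
\end{equation}
and
\[
a_n=\frac{3\sqrt n}{2}\left(1-\frac{2L}{M}\right),\qquad
b_n=\frac{3\sqrt n}{2}\left(\frac{2(U-1)}{M}-1\right).
\]
For the indices (\ref{e_factor}), $a_n=b_n\to cz$.

To describe the variance of $Z_n$, draw three groups $(X_1,X_2,X_3)$, $(X_4,X_5)$ and $(X_6,X_7)$ from the design. Each group is drawn without replacement, and the groups are independent of each other and of the iid errors $\varepsilon_1,\ldots,\varepsilon_7$. Put
\[
T_{ij}=\frac{\varepsilon_i-\varepsilon_j}{X_i-X_j},\qquad G(t)=E\sgn(t+T_{45}).
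\]
The distribution of $T_{45}$ is continuous and symmetric. Hence $G$ is odd, and $G(t)=P(|T_{45}|\le t)$ for $t\ge0$. Define
\begin{equation}\label{e_v}
v_n(F)=36\,E\bigl[\sgn(T_{12}+T_{45})\sgn(T_{13}+T_{67})\bigr]=36\,E\bigl[G(T_{12})G(T_{13})\bigr].
\end{equation}

\begin{theorem}\label{t_clt}
Take any sequence of designs and any continuous error distributions $F_n$. If $v_n(F_n)\to v$, then $v\ge0$ and $Z_n$ converges in distribution to $N(0,v)$. The same holds along subsequences.
\end{theorem}

Validity thus depends on how large $v_n(F)$ can be. Let $F^{(\lambda)}$ be the distribution with density
\[
\frac{1}{2\lambda(1+|y|)},\qquad |y|\le e^\lambda-1.
\]
This density is bounded, symmetric and unimodal, but for large $\lambda$ it spreads the errors over many orders of magnitude.

\begin{theorem}\label{t_least}
a) For every $n\ge3$ and every design, $\lim_{\lambda\to\infty}v_n(F^{(\lambda)})=12/7$.

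b) If Condition~\ref{c_design} holds and $\mu$ is continuous, then $\lim_{n\to\infty}v_n(F^{(\lambda)})$ exists for every $\lambda>0$ and tends to $12/7$ as $\lambda\to\infty$.
\end{theorem}

From now on we write
\[
c_*=\sqrt{12/7}=1.3093\ldots
\]

%___________________
\section{The case of an arbitrary design}\label{s_general}

Let $R$ be the range of $\varepsilon_1,\varepsilon_2,\varepsilon_3$ and let $\rho$ be the range of $X_1,X_2,X_3$. The next theorem removes the signs from (\ref{e_v}) and leaves only the ratio of these two ranges.

\begin{theorem}\label{t_range}
For every $n\ge3$, every design and every continuous $F$,
\[
v_n(F)\le4\,E\bigl[G(R/\rho)^2\bigr]\le\frac{532}{243}<\frac94.
\]
\end{theorem}

Together with Theorem~\ref{t_least}, this shows that a repair is always possible and places its size within narrow limits.

\begin{theorem}\label{t_general}
Take any sequence of designs.

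a) The Walsh-type CI with factor $3/2$ is valid.

b) If a Walsh-type CI is valid, then every limit point $(a,b)\in[-\infty,\infty]^2$ of $(a_n,b_n)$ satisfies $a>0$, $b>0$ and $a+b\ge2c_*z$. In particular, no factor below $c_*$ is valid.

c) If Condition~\ref{c_design} holds and $\mu$ is continuous, then the conclusion of b) holds even if we require only that $\liminf P(\beta_1\in(w_L,w_U))\ge1-\alpha$ under each fixed $F^{(\lambda)}$.
\end{theorem}

By part c), the lower bound does not rely on letting the error distribution change with $n$ in (\ref{e_valid}). Nor can it be avoided by assuming the errors to be bounded, symmetric and unimodal.

%___________________
\section{The case of evenly spaced data points}\label{s_even}

We now close the gap between $c_*$ and $3/2$ under the following assumption. It covers the equidistant design $x_i=i$, the usual one in the analysis of trends.

\begin{condition}\label{c_even}
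Condition~\ref{c_design} holds with $\mu$ uniform on $(0,1)$.
\end{condition}

For iid uniform points, the distance between two of them exceeds $y\ge0$ with probability $(1-y)_+^2$, and the range of three has density $6r(1-r)$. Through Theorem~\ref{t_range}, this leads to the function
\[
\Psi(y)=\int_0^1\left(1-\frac{ry}{2}\right)_+^4\,6r(1-r)\,dr,\qquad y\ge0,
\]
and to an inequality in which the error distribution no longer appears.

\begin{theorem}\label{t_seven}
Split seven distinct real numbers uniformly at random into a triple and two pairs. Let $R$ be the range of the triple and let $D_1,D_2$ be the ranges of the pairs. Then
\[
E\,\Psi\!\left(\frac{D_1+D_2}{R}\right)\le\frac37.
\]
\end{theorem}

The constant has a simple meaning. If one number is very far from the other six, then $\Psi$ is nearly $1$ when that number falls in the triple, and nearly $0$ otherwise. The theorem says that no configuration does better. It follows that the distributions $F^{(\lambda)}$ are asymptotically least favourable.

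\begin{theorem}\label{t_sharp}
Under Condition~\ref{c_even}, $\sup_Fv_n(F)\to12/7$. The Walsh-type CI with factor $c>0$ satisfies
\[
\lim_{n\to\infty}\ \inf_F\ P\bigl(\beta_1\in(w_L,w_U)\bigr)=2\Phi(cz/c_*)-1,
\]
and so it is valid if and only if $c\ge\sqrt{12/7}$.
\end{theorem}

By Theorem~\ref{t_general}b), asymmetric indices cannot asymptotically reduce $U-L$ any further.

%___________________
\section{Comparison with Theil's confidence interval}\label{s_length}

A valid Walsh-type CI contains a larger share of the Walsh averages than Theil's CI does of the slopes. This does not yet decide which interval is longer, because Walsh averages can be more crowded than the original values. For independent normal observations their central density is $\sqrt2$ times as large, which would outweigh the factor $c_*$. To see what happens with slopes, we start with the assumption customary in Theil's regression.

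\begin{condition}\label{c_density}
The errors have a density $f$ with $\int f^2<\infty$.
\end{condition}

Let $f^*$ be the density of $\varepsilon_1-\varepsilon_2$. Let $\delta$ be the distance between two independent points with distribution $\mu$, and let $\delta'$ be an independent copy of $\delta$. Put
\[
h(s)=E[\delta f^*(s\delta)],\qquad J=\int_{-\infty}^{\infty}h(s)^2\,ds.
\]

\begin{theorem}\label{t_length}
Under Conditions~\ref{c_design} and~\ref{c_density},
\begin{equation}\label{e_J}
0<\frac{J}{h(0)}\le\frac{E\min(\delta,\delta')}{E\delta}.
\end{equation}
If, moreover, $a_n\to a$ and $b_n\to b$ with $a,b$ finite, then
\[
\frac{w_U-w_L}{s_u-s_l}\to\frac{a+b}{2z}\cdot\frac{h(0)}{2J}\quad\text{in probability.}
\]
\end{theorem}

A valid interval could therefore beat Theil's CI only if $J/h(0)$ reached $c_*/2=0.6546\ldots$\,. For uniform $\mu$ we have $E\delta=1/3$ and $E\min(\delta,\delta')=1/5$, so the bound in (\ref{e_J}) is $0.6$. No other design raises it by much.

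\begin{theorem}\label{t_gini}
For every distribution $\mu$ with a finite mean, $E\min(\delta,\delta')\le\frac{8}{13}E\delta$.
\end{theorem}

We can now answer the question posed in the Introduction.

\begin{theorem}\label{t_main}
Let $(w_L,w_U)$ be any valid Walsh-type CI. Then
\[
P\bigl(w_U-w_L>\kappa\,(s_u-s_l)\bigr)\to1
\]
in each of the following cases:

a) Conditions~\ref{c_design} and~\ref{c_density} hold, and $\kappa<\frac{13}{8}\sqrt{3/7}=1.0638\ldots$;

b) Conditions~\ref{c_even} and~\ref{c_density} hold, and $\kappa<5/\sqrt{21}=1.0910\ldots$;

c) $x_i=i$, the continuous distribution $F$ violates Condition~\ref{c_density}, and $\kappa$ is arbitrary.
\end{theorem}

For the equidistant design, parts b) and c) together cover every continuous error distribution. When $\mu$ is continuous, validity can be replaced throughout by the weaker requirement of Theorem~\ref{t_general}c).

%___________________
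\section{A numerical example}\label{s_example}

Take $n=100$ equidistant points and the nominal level $95\%$. The \`a la Tukey CI spans about the central $3.2\%$ of the Walsh averages, whereas (\ref{e_factor}) with $c=c_*$ asks for the central $17.1\%$. In general, the repair multiplies the share by about $\sqrt{2n/7}$. Simply substituting Kendall's table for Wilcoxon's, i.e.\ taking $c=1$, is not enough: by Theorem~\ref{t_sharp}, the worst level then tends to $86.6\%$.

For common error distributions the loss in length is well above $9\%$. Put $\omega(r)=\int f^*(s)f^*(rs)\,ds/f^*(0)$. Then $J=f^*(0)E[\min(\delta,\delta')\,\omega(r)]$ with $r=\min(\delta,\delta')/\max(\delta,\delta')$. Under Condition~\ref{c_even}, integrating out the larger of the two distances gives
\[
\frac{J}{h(0)}=\int_0^1\left(2r-\frac65r^2\right)\omega(r)\,dr.
\]
Table~\ref{tab} evaluates this integral for the three error distributions simulated by \citet{toth2015}.

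\begin{table}[h]\centering
\caption{Limiting length of the best valid Walsh-type CI (factor $c_*$) relative to Theil's CI, for evenly spaced $x_i$'s and any $\alpha$}\label{tab}
\begin{tabular}{l|ccc}
errors & $\omega(r)$ & $J/h(0)$ & ratio of lengths\\
\hline\noalign{\smallskip}
normal & $(1+r^2)^{-1/2}$ & .5087 & 1.287\\
uniform & $1-r/3$ & .4778 & 1.370\\
Cauchy & $(1+r)^{-1}$ & .3819 & 1.714
\end{tabular}
\end{table}

%___________________
\section{Conclusions}

The \`a la Tukey CI can be made valid in large samples by changing its indices alone. For evenly spaced data, the exact requirement is Kendall's critical value multiplied by $\sqrt{12/7}$. In the equidistant design, every valid version is asymptotically longer than Theil's CI under every continuous error distribution, and by at least $28\%$ under normal errors. The advice of \citet{toth2015} against this interval thus extends to all recalibrations of its table.

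Our results are asymptotic, and they do not cover indices estimated from the responses, as in a studentized procedure. We do not claim that the margins of $6\%$ and $9\%$ are the largest possible. For designs outside Condition~\ref{c_even}, we have located the best factor only between $\sqrt{12/7}$ and $3/2$. The comparison with Theil's CI does not depend on its exact value.

%___________________
\section*{Appendix}

Subtracting $\beta_1$ from all slopes, we assume that $\beta_1=0$. A \emph{quadruple} is an ordered set $q=(i,j,k,m)$ of four distinct indices, and $\bar S_q=(S_{ij}+S_{km})/2$. We use two counting facts.

First, only a proportion $O(1/n)$ of the Walsh averages come from two pairs with a common index. The mean of a bounded function over all Walsh averages therefore differs by $O(1/n)$ from its mean over the $\bar S_q$'s.

Second, a given quadruple shares exactly one index with a proportion $16/n+O(n^{-2})$ of all quadruples, and more than one index with a proportion $O(n^{-2})$.

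%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_clt}}\nopagebreak

All $O$-terms in this proof are uniform in the design and in $F$. Let $A$ be the mean of $\xi_q=\sgn\bar S_q$ over all quadruples, so that $Z_n=\frac32\sqrt nA+O(n^{-1/2})$. By the symmetry of $\bar S_q$, we have $E\xi_q=0$.

Disjoint quadruples give independent signs. The mean of $E\xi_q\xi_{q'}$ over the pairs of quadruples with exactly one common index is the first expectation in (\ref{e_v}), conditioned on $X_1,\ldots,X_7$ being distinct. The conditioning event has probability $1-O(1/n)$. Hence
\[
\Var\left(\tfrac32\sqrt nA\right)=\frac{9n}{4}\cdot\frac{16}{n}\cdot\frac{v_n(F_n)}{36}+O(1/n)\to v,
\]
and in particular $v\ge0$.

The residuals $\xi_q-\sum_{i\in q}E(\xi_q\mid\varepsilon_i)$ are bounded and have conditional mean zero given any single error. Two of them are thus uncorrelated unless their quadruples share at least two indices, and their mean has variance $O(n^{-2})$. Up to a term tending to zero in mean square, $Z_n$ is therefore a sum of $n$ independent centred variables, one for each error. Each index belongs to a proportion $4/n$ of the quadruples, so these variables are bounded by $6/\sqrt n$. The variance of their sum tends to $v$. Lindeberg's theorem, or Chebyshev's inequality if $v=0$, completes the proof.\qed

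%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_least}}\nopagebreak

{\it Part a):} Write $\varepsilon_i=\sigma_i(e^{\lambda V_i}-1)$, where the $\sigma_i$'s are fair signs, the $V_i$'s are uniform on $(0,1)$, and all are independent. If $V_i>V_j$, then $|\varepsilon_j/\varepsilon_i|\to0$ as $\lambda\to\infty$.

Let $i\in\{1,2,4,5\}$ be the index with the largest $V_i$, and let $i'$ be its partner in the pair $\{1,2\}$ or $\{4,5\}$. Define $j$ and $j'$ in the same way from $\{1,3\}$ and $\{6,7\}$. The product of signs in (\ref{e_v}) tends almost surely to
\[
\sigma_i\sigma_j\sgn(X_i-X_{i'})\sgn(X_j-X_{j'}).
\]
Its mean over the $\sigma$'s vanishes unless $i=j=1$. This happens when $V_1$ is the largest of all seven $V$'s, which has probability $1/7$. Further, $E[\sgn(X_1-X_2)\sgn(X_1-X_3)]=1/3$, because $X_1$ is the middle one of the three points with probability $1/3$. By dominated convergence, $v_n(F^{(\lambda)})\to36/21=12/7$.

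{\it Part b):} The vector $(X_1,\ldots,X_7)$ converges in distribution to an iid sample from $\mu$. Since $\mu$ and $F^{(\lambda)}$ are continuous, the product of signs in (\ref{e_v}) is continuous almost everywhere with respect to the limiting law of the $X$'s and $\varepsilon$'s. Hence $v_n(F^{(\lambda)})$ tends to the expression (\ref{e_v}) with iid $X_i$'s, to which the argument of part a) applies unchanged.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_range}}\nopagebreak

Condition on the unordered sets $\{X_1,X_2,X_3\}$ and $\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$. Let $d_1,d_2$ be the two successive gaps of the first set, and let $d_0=d_1+d_2=\rho$. Define $e_1,e_2$ and $e_0=R$ likewise for the second set. Put
\[
W_{ij}=G(e_j/d_i),\qquad i,j\in\{0,1,2\}.
\]

The six orderings of the $X$'s correspond to the six pairs $i\ne i'$ through $|X_1-X_2|=d_i$ and $|X_1-X_3|=d_{i'}$. The sign of $(X_1-X_2)(X_1-X_3)$ is then $m_{ii'}$, where $m_{12}=m_{21}=-1$ and the other four values are $1$. The same description applies, independently, to the errors. Setting $m_{ii}=0$, we see that the conditional mean of $36\,G(T_{12})G(T_{13})$ is
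\[
\Sigma=\sum_{i,i',j,j'}m_{ii'}m_{jj'}W_{ij}W_{i'j'}.
\]
For any vectors $p$ and $p'$,
\[
\sum_{i,i'}m_{ii'}p_ip'_{i'}=2p_0p'_0-(p_1-p_0)(p'_2-p'_0)-(p_2-p_0)(p'_1-p'_0).
\]
Applying this identity to both indices of $W$ gives
\begin{equation}\label{e_sigma}
\Sigma=4W_{00}^2-4A_1A_2-4B_1B_2+2(C_{11}C_{22}+C_{12}C_{21}),
\end{equation}
where, for $i,j\in\{1,2\}$,
\[
A_i=W_{i0}-W_{00},\quad B_j=W_{00}-W_{0j},\quad C_{ij}=W_{ij}-W_{i0}-W_{0j}+W_{00}.
\]
Since $G$ is non-decreasing, $A_i\ge0$, $B_j\ge0$ and $W_{0j}\le W_{ij}\le W_{i0}$. The last two inequalities say that $-A_i\le C_{ij}\le B_j$. Each of the products $C_{11}C_{22}$ and $C_{12}C_{21}$ is therefore at most $B_1B_2$ if both its factors are positive, at most $A_1A_2$ if both are negative, and at most zero otherwise. By (\ref{e_sigma}), $\Sigma\le4W_{00}^2=4G(R/\rho)^2$. This proves the first inequality.

For the second, note that at least five of the nine ratios $e_j/d_i$ are at least $R/\rho$. They are the three ratios $e_0/d_i$, the larger of $e_1/d_1$ and $e_2/d_2$, and the larger of $e_1/d_2$ and $e_2/d_1$. Conditionally, $|T_{12}|$ is a uniform choice among the nine. If $H$ is the distribution function of $R/\rho$, it follows that $1-G(t)\ge\frac59(1-H(t))$ for $t\ge0$. Because $H$ is continuous, $H(R/\rho)$ is uniform on $(0,1)$, and
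\[
E\bigl[G(R/\rho)^2\bigr]\le\int_0^1\left(\frac{4+5p}{9}\right)^2dp=\frac{133}{243}.
\]
\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_general}}\nopagebreak

{\it Part a):} Choose $F_n$ whose coverage probability is within $1/n$ of the infimum. By Theorems~\ref{t_clt} and~\ref{t_range}, every subsequence has a further subsequence along which $Z_n$ tends to $N(0,v)$ with $0\le v<9/4$. Since $a_n=b_n\to3z/2$, the probability of (\ref{e_cover}) has a limit of at least $1-\alpha$ along it.

{\it Part b):} By Theorem~\ref{t_least}a), there are $\lambda_n$ with $v_n(F^{(\lambda_n)})\to c_*^2$. Validity and Theorem~\ref{t_clt} give
\begin{equation}\label{e_ab}
\Phi(a/c_*)+\Phi(b/c_*)\ge2-\alpha.
\end{equation}
As $\alpha<1/2$, both $a$ and $b$ are positive. If one is infinite, we are done. Otherwise the concavity of $\Phi$ on $(0,\infty)$ yields $\Phi((a+b)/(2c_*))\ge1-\alpha/2$, i.e.\ $a+b\ge2c_*z$.

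{\it Part c):} For each large fixed $\lambda$, Theorem~\ref{t_clt} gives (\ref{e_ab}) with $c_*^2$ replaced by $\lim_nv_n(F^{(\lambda)})$. Letting $\lambda\to\infty$ and using Theorem~\ref{t_least}b), we recover (\ref{e_ab}).\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_seven}}\nopagebreak

{\it Step 1: three bounds on $\Psi$.} The function $\Psi$ is convex and non-increasing, with values in $[0,1]$. Integration gives
\[
\Psi(y)=\begin{cases}
1-y+\frac{9}{20}y^2-\frac1{10}y^3+\frac1{112}y^4,&0\le y\le2,\\[3pt]
\frac{4}{5}y^{-2}-\frac{16}{35}y^{-3},&y\ge2.
\end{cases}
\]
We claim that, for all $y\ge0$,
\begin{equation}\label{e_three}
(1+y)\Psi(y)\le1,\quad(1+y)\Psi(1+y)\le0.39,\quad(1+y)\Psi(2+y)\le0.2.
\end{equation}
For $t\ge2$ we have $(t-1)\Psi(t)\le\frac45(t-1)/t^2\le\frac15$, which is the third bound.

For $t\ge2$ we also have $t\Psi(t)\le0.35$, by maximizing a quadratic in $1/t$. For $1\le t\le2$, convexity and the values $\Psi(1)=201/560$ and $\Psi(2)=80/560$ give
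\[
t\Psi(t)\le\frac{t(322-121t)}{560}\le\frac{161^2}{121\cdot560}<0.39.
\]
This proves the second bound.

For $y\ge1$, the first bound follows from $(1+y)\Psi(y)\le2y\Psi(y)\le0.78$. For $y\le1$ it follows from
\[
(1+y)\Psi(y)\le(1+y)(1-y+0.45y^2)=1-0.55y^2+0.45y^3\le1.
\]

{\it Step 2: reduction to a single cut.} Fix a split and write $g=\Psi((D_1+D_2)/R)$. Let $I_0$ be the interval spanned by the triple, and let $I_1,I_2$ be those spanned by the pairs. For $m=0,1,2$, let $r_m$ be the length of the part of $I_0$ that lies in exactly $m$ of $I_1,I_2$. Let $t$ be the length of $(I_1\cup I_2)\setminus I_0$. Then
\[
R=r_0+r_1+r_2,\qquad D_1+D_2\ge r_1+2r_2+t.
\]
With $y=t/R$, monotonicity and convexity give $g\le\sum_m(r_m/R)\Psi(m+y)$. Multiplying by $R+t=R(1+y)$ and using (\ref{e_three}), we obtain
\begin{equation}\label{e_linear}
(R+t)\,g\le r_0+0.39\,r_1+0.2\,r_2.
\end{equation}
Let $I$ be the interval spanned by all the numbers. Give each $s\in I$ the score
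\[
\pi(s)=\begin{cases}
1,\ 0.39,\ 0.2&\text{if $s$ lies in $I_0$ and in $0$, $1$, $2$ of $I_1,I_2$, respectively},\\
0&\text{if }s\in(I_1\cup I_2)\setminus I_0,\\
g&\text{if }s\notin I_0\cup I_1\cup I_2.
\end{cases}
\]
The union $I_0\cup I_1\cup I_2$ has length $R+t$, so (\ref{e_linear}) says that $|I|\,g\le\int_I\pi(s)\,ds$. The interval $I$ does not depend on the split. To bound $Eg$, it thus suffices to bound $E\pi(s)$ for each fixed $s\in I$ other than the given numbers.

Such an $s$ divides the numbers into two non-empty sides. It lies in the interval spanned by a group exactly when that group has members on both sides. Let $k$ be the size of the smaller side. The places that its numbers occupy in the groups form a uniformly distributed $k$-subset of all the places.

{\it Step 3: five numbers.} Step 2 also applies to five numbers split into a triple and one pair, with $I_2$ empty and $D_2=0$. If $k=1$, the score is $1$ when the single number belongs to the triple and $0$ otherwise, so $E\pi(s)=3/5$. If $k=2$, there are ten subsets. Three lie within the triple (score $1$), six meet both groups (score $0.39$), and one is the pair (score at most $1$). Thus, for any five distinct numbers,
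\begin{equation}\label{e_five}
E\Psi(D_1/R)\le\max\left(\frac35,\ \frac{4+6\cdot0.39}{10}\right)=0.634.
\end{equation}

{\it Step 4: seven numbers.} The possibilities are as follows.
\begin{center}
\begin{tabular}{c|l|c|c}
$k$ & the smaller side consists of & subsets & score\\
\hline
1 & one member of the triple & 3 & 1\\
  & one member of a pair & 4 & 0\\
\hline
2 & two of the triple & 3 & 1\\
  & one of the triple, one of a pair & 12 & 0.39\\
  & a whole pair & 2 & $g$\\
  & one of each pair & 4 & 0\\
\hline
3 & the whole triple & 1 & $g$\\
  & two of the triple, one of a pair & 12 & 0.39\\
  & one of the triple, a whole pair & 6 & 1\\
  & one of each group & 12 & 0.2\\
  & three members of the pairs & 4 & 0
\end{tabular}
\end{center}
For $k=1$ we get $E\pi(s)=3/7$. For $k=3$, the bound $g\le1$ gives
\[
E\pi(s)\le\frac{7+12\cdot0.39+12\cdot0.2}{35}=\frac{14.08}{35}<\frac37.
\]
For $k=2$, condition on the smaller side being a whole pair. The other five numbers are then split uniformly into a triple and a pair. Dropping the range of the separated pair from $D_1+D_2$ can only increase $g$, so by (\ref{e_five}) the conditional mean of $g$ is at most $0.634$. Hence
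\[
E\pi(s)\le\frac{3+12\cdot0.39+2\cdot0.634}{21}=\frac{8.948}{21}<\frac37.
\]
\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_sharp}}\nopagebreak

Put $Q_n(y)=P(|X_4-X_5|\ge y)$, $D_1=|\varepsilon_4-\varepsilon_5|$ and $D_2=|\varepsilon_6-\varepsilon_7|$. For $t>0$ we have $G(t)=EQ_n(D_1/t)$. Therefore
\[
E\bigl[G(R/\rho)^2\bigr]=E\bigl[Q_n(\rho D_1/R)\,Q_n(\rho D_2/R)\bigr].
\]
Weak convergence to a continuous distribution implies uniform convergence of distribution functions. Under Condition~\ref{c_even}, $Q_n(y)$ thus tends to $(1-y)_+^2$ uniformly in $y\ge0$, and the distribution function of $\rho$ tends uniformly to the one with density $6r(1-r)$. The function $r\mapsto(1-ry_1)_+^2(1-ry_2)_+^2$ is monotone on $[0,\infty)$, with values in $[0,1]$. So, uniformly in $y_1,y_2\ge0$,
\begin{align*}
E\bigl[Q_n(\rho y_1)Q_n(\rho y_2)\bigr]&=\int_0^1(1-ry_1)_+^2(1-ry_2)_+^2\,6r(1-r)\,dr+o(1)\\
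&\le\Psi(y_1+y_2)+o(1),
\end{align*}
where the last step is the inequality of arithmetic and geometric means.

The errors are independent of $\rho$. Given their seven unordered values, they are split uniformly into the triple and the two pairs. Theorems~\ref{t_range} and~\ref{t_seven} now give, uniformly in $F$,
\[
v_n(F)\le4\,E\Psi\!\left(\frac{D_1+D_2}{R}\right)+o(1)\le\frac{12}{7}+o(1).
\]
By Theorem~\ref{t_least}a), $\sup_Fv_n(F)\ge12/7$, which proves the first assertion.

The subsequence argument of Theorem~\ref{t_general}a), now with $v\le c_*^2$, shows that the lower limit of the worst coverage is at least $2\Phi(cz/c_*)-1$. By Theorem~\ref{t_clt}, this value is attained in the limit along distributions $F^{(\lambda_n)}$ with $v_n(F^{(\lambda_n)})\to c_*^2$.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_length}}\nopagebreak

{\it Step 1: lengths on the probability scale.} This step uses only the continuity of $F$ and the finiteness of $a$ and $b$. Let $H_n$ be the mean of the distribution functions of the $\bar S_q$'s, and let $H_n^\circ$ be the mean of those of the $S_{ij}$'s. Both are continuous and equal $1/2$ at zero.

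Let $\Gamma_n(p)$ be the proportion of indices $m$ with $H_n(w_m)\le p$. Up to $O(1/n)$, it is the mean over all quadruples of the indicators of $H_n(\bar S_q)\le p$, and this mean has expectation $p$. Indicators that belong to disjoint quadruples are independent, and the covariance of any two indicators is at most the expectation of the first. Consequently, the variance of a mean of indicators over the quadruples is at most $O(1/n)$ times its expectation.

It follows that $\sqrt n(\Gamma_n(\frac12)-\frac12)$ is bounded in probability. Applied to the indicators that $H_n(\bar S_q)$ lies between $\frac12$ and $\frac12+t/\sqrt n$, the same estimate gives a variance $O(n^{-3/2})$. Thus
\[
\sqrt n\left(\Gamma_n(\tfrac12+t/\sqrt n)-\Gamma_n(\tfrac12)\right)\to t
\]
in probability for each $t$. By monotonicity, the convergence is uniform on bounded sets. Since $H_n(w_m)\le p$ is equivalent to $\Gamma_n(p)\ge m/M$, we obtain for $m=L$ and $m=U$
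\[
\sqrt n\left(H_n(w_m)-\tfrac12\right)=\sqrt n\left(m/M-\Gamma_n(\tfrac12)\right)+o_P(1).
\]
The same argument applies to the slopes, with pairs in place of quadruples. Hence the four values $H_n(w_L)$, $H_n(w_U)$, $H_n^\circ(s_l)$ and $H_n^\circ(s_u)$ are $\frac12+O_P(n^{-1/2})$. By the definition of $a_n,b_n$ and by (\ref{e_theil}), in probability,
\begin{equation}\label{e_prob}
\sqrt n\bigl(H_n(w_U)-H_n(w_L)\bigr)\to\frac{a+b}{3},\qquad
\sqrt n\bigl(H_n^\circ(s_u)-H_n^\circ(s_l)\bigr)\to\frac{2z}{3}.
\end{equation}

{\it Step 2: densities at zero.} Under Condition~\ref{c_density}, the density $f^*(y)=\int f(e)f(e+y)\,de$ is even, continuous and bounded by $f^*(0)=\int f^2$. A slope whose two design points are at distance $d$ has density $d\,f^*(sd)$. The sum of two independent slopes with distances $d$ and $d'$ has density
\begin{equation}\label{e_k}
k(y,d,d')=d\,d'\int f^*(sd)\,f^*((y-s)d')\,ds\le f^*(0)\min(d,d').
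\end{equation}
The bound follows by replacing either factor of the integrand with $f^*(0)$.

Put $k=0$ when $dd'=0$. Then $k$ is continuous, by (\ref{e_k}) and the continuity of translations and dilations in $L^2$. Under Condition~\ref{c_design}, the two distances of a random quadruple converge in distribution to $(\delta,\delta')$ and are uniformly integrable. Whenever $y_n\to0$, the mean of $k(y_n,d,d')$ over all quadruples therefore tends to $Ek(0,\delta,\delta')$, which equals $J$ by Fubini's theorem. We have $J>0$ because $\mu$ is non-degenerate. As $h(0)=f^*(0)E\delta$, inequality (\ref{e_J}) follows from (\ref{e_k}).

We have shown that $\sqrt n(H_n(t/\sqrt n)-\frac12)\to2Jt$ uniformly on bounded sets. In the same way, $\sqrt n(H_n^\circ(t/\sqrt n)-\frac12)\to h(0)t$. By Step 1, all four endpoints are $O_P(n^{-1/2})$, and (\ref{e_prob}) becomes
\[
\sqrt n(w_U-w_L)\to\frac{a+b}{6J},\qquad\sqrt n(s_u-s_l)\to\frac{2z}{3h(0)}
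\]
in probability. Taking the ratio completes the proof.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_gini}}\nopagebreak

Let $V_1,\ldots,V_4$ be iid uniform on $(-1,1)$, and choose a non-decreasing function $\gamma$ such that $\gamma(V_1)$ has distribution $\mu$. Since $E\sgn(t-V_2)=t$ for $|t|<1$,
\[
E\delta=E\bigl[(\gamma(V_1)-\gamma(V_2))\sgn(V_1-V_2)\bigr]=2E[\gamma(V_1)V_1].
\]
Put $(\sigma_1,\ldots,\sigma_4)=(1,-1,1,-1)$ and $\Delta=\sum_i\sigma_i\gamma(V_i)$. The variable $\Delta$ is a sum of two independent symmetric differences. The identity $|y+y'|+|y-y'|=2\max(|y|,|y'|)$ thus gives $E|\Delta|=E\max(\delta,\delta')$.

Let $\Theta_1$ be the sign of $\sum_i\sigma_iV_i$, and let $\Theta_2$ be the sign of the term of this sum with the largest absolute value. The sum of three of the $V_i$'s has density $(3-s^2)/8$ for $|s|\le1$. By symmetry, for each $i$,
\[
E(\sigma_i\Theta_1\mid V_i=t)=\frac{3t}{4}-\frac{t^3}{12},\qquad E(\sigma_i\Theta_2\mid V_i=t)=t^3.
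\]
The mixture $\Theta=(12\Theta_1+\Theta_2)/13$ satisfies $|\Theta|\le1$ and $E(\sigma_i\Theta\mid V_i)=9V_i/13$. Hence
\[
E\max(\delta,\delta')\ge E[\Delta\Theta]=\frac{36}{13}E[\gamma(V_1)V_1]=\frac{18}{13}E\delta.
\]
It remains to use $\min(\delta,\delta')=\delta+\delta'-\max(\delta,\delta')$.\qed

%___________
\medskip
\noindent{\bf Proof of Theorem~\ref{t_main}}\nopagebreak

It suffices to consider subsequences along which $(a_n,b_n)$ has a limit $(a,b)$ in $[-\infty,\infty]^2$. By Theorem~\ref{t_general}, $a,b>0$ and $a+b\ge2c_*z$. If $a$ or $b$ is infinite, intersect the interval with the Walsh-type CI with factor $2c_*$. This does not lengthen it, and the new limits $\min(a,2c_*z)$ and $\min(b,2c_*z)$ still add up to at least $2c_*z$. We may thus assume that $a$ and $b$ are finite.

{\it Parts a) and b):} By Theorem~\ref{t_length}, the ratio of the lengths converges in probability to a number that is at least
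\[
\sqrt{\frac37}\cdot\frac{E\delta}{E\min(\delta,\delta')}.
\]
The last fraction is at least $13/8$ by Theorem~\ref{t_gini}, and it equals $5/3$ for uniform $\mu$.

{\it Part c):} Rescale the design to $x_i=i/n$, so that $\mu$ is uniform. Let $S=(\varepsilon_1-\varepsilon_2)/\delta$ with $\delta$ independent of the errors, and let $S'$ be an independent copy of $S$.

The two distances of a random quadruple are independent up to $O(1/n)$ in total variation, and the distribution function of each is within $O(1/n)$ of that of $\delta$. For given errors, a slope is monotone in its distance. It follows that $H_n^\circ$ and $H_n$ are uniformly within $O(1/n)$ of the distribution functions of $S$ and $(S+S')/2$, respectively.

Let $\varphi\ge0$ be the characteristic function of $\varepsilon_1-\varepsilon_2$. Since Condition~\ref{c_density} fails, $\int\varphi=\infty$ by Plancherel's theorem. The characteristic function $\chi(\theta)=E\varphi(\theta/\delta)$ of $S$ is non-negative, and $\int\chi=E\delta\int\varphi=\infty$. Moreover, $S$ has a density, because $\delta$ has one and $\varepsilon_1\ne\varepsilon_2$ almost surely. Thus $\chi$ vanishes at infinity. Writing
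\[
\Lambda_r(t)=t\int_{-1/t}^{1/t}\chi(\theta)^r\,d\theta,
\]
we conclude that $\Lambda_2(t)=o(\Lambda_1(t))$ as $t\downarrow0$.

Fourier inversion for the triangular kernel gives
\[
P(|S|\le t)\ge E\left(1-\frac{|S|}{t}\right)_+=\frac{t}{2\pi}\int\chi(\theta)\left(\frac{\sin(t\theta/2)}{t\theta/2}\right)^2d\theta\ge\frac{\Lambda_1(t)}{7}>0.
\]
The concentration inequality of \citet{esseen1966} states that, for every random variable $\xi$ and every $t>0$,
\[
\sup_yP(y\le\xi\le y+t)\le C_0\,t\int_{-1/t}^{1/t}|Ee^{\mathrm{i}\theta\xi}|\,d\theta,
\]
with an absolute constant $C_0$. Apply it to $\xi=S+S'$, covering an interval of length $4\kappa t$ by $\lceil4\kappa\rceil$ intervals of length $t$. For every fixed $\kappa>0$ we obtain, as $t\downarrow0$,
\begin{equation}\label{e_conc}
\sup_yP\left(y\le\frac{S+S'}{2}\le y+2\kappa t\right)=o\bigl(P(|S|\le t)\bigr).
\end{equation}

Fix $\eta>0$. For a constant $C$, choose $t_n$ with $P(|S|\le t_n)=C/\sqrt n$; then $t_n\to0$. By Step 1 of the proof of Theorem~\ref{t_length}, we can take $C$ so large that, for all large $n$, Theil's CI lies in $[-t_n,t_n]$ with probability at least $1-\eta$. By (\ref{e_conc}), $H_n$ increases by only $o(n^{-1/2})$ over any interval of length $2\kappa t_n$. The first limit in (\ref{e_prob}) is positive, so $P(w_U-w_L>2\kappa t_n)\to1$. The ratio of the lengths therefore exceeds $\kappa$ with probability at least $1-\eta-o(1)$, and $\eta$ was arbitrary.\qed

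%___________________
\end{document}
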